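# On the Rigidity of Statistical Parity for Counterfactually Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior mean of the exogenous variable is a deterministic counterfactually fair representation. It satisfies statistical parity in the Gaussian Causal Model (GCM), where the sensitive attribute only translates the features. We study the converse, keeping the Gaussian prior and giving each group an arbitrary additive noise law. If the representation has a locally square-integrable density, statistical parity forces the noise laws to be translates of one another. It then also implies individual fairness, and counterfactual fairness when the representation is recomputed from counterfactual features. The exponent two is sharp. Arbitrarily close to a GCM, we construct models with exact parity and a density in $L^p$ for every $p<2$, in which counterfactual fairness under recomputation fails. In particular, the law of the score does not determine a Gaussian location mixture up to translation. Finally, once posterior second moments are included, any two groups have either identical or mutually singular representation laws.

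## 1 Introduction

A fairness audit of a machine learning model usually sees only the distribution of its outputs in each group. The concern behind the audit is often causal: would this person have been treated differently as a member of another group? It is therefore important to know what the first kind of evidence says about the second question.

Three notions are involved: 1) *statistical parity* (SP), which asks that the output be independent of the sensitive attribute; 2) *individual fairness* (IF), a Lipschitz condition on the output (Dwork et al., 2012); 3) *counterfactual fairness* (CF), which asks for invariance under interventions on the attribute (Kusner et al., 2017).

Rosenblatt & Witter (2023) argued that CF and SP are essentially the same, and Silva (2024) showed that neither implies the other in general. Our starting point is the paper *On the Connection Between Counterfactually Fair Representation, Statistical Parity and Individual Fairness*, cited as [S]. It removes the randomness from the representation of Zuo et al. (2023) by taking a posterior expectation. It shows that this step can destroy SP, and gives conditions under which SP and IF hold in a GCM. The groups of a GCM differ only by a translation, and [S] does not ask whether parity requires this.

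In this work, we answer that question. With a Gaussian prior, the posterior mean is the negative score of the feature distribution. For log-concave features, its law is the *moment measure* of Cordero-Erausquin & Klartag (2015), which determines the features up to translation. We show that log-concavity can be replaced by a condition on the output alone, namely a locally square-integrable density. Our main result is that no smaller exponent suffices.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. Proofs are in Appendices A and B, and further related work is in Appendix C.

## 2 Preliminaries

### 2.1 Causal model and fairness notions

The sensitive attribute $A$ takes finitely many real values, each with positive probability.

**Definition 1** (Additive Causal Model). The features are
$$X=U+N_A,\qquad U\sim\mathrm{Gaussian}(0,I_d),\qquad N_a\sim\nu_a,$$
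where $A$, $U$ and the family $(N_a)$ are independent, and the $\nu_a$ are arbitrary probability measures on $\mathbb R^d$. The model is a *shift model* if each $\nu_a$ is the translate of one measure $\nu$ by a vector $f(a)$.

A nondegenerate Gaussian prior with an invertible loading matrix reduces to this form by affine changes of variables. A GCM is a shift model with Gaussian $\nu$.

A representation $R(x,a)$ satisfies **SP** if $R(X,A)\perp A$. It satisfies **IF** if it is Lipschitz in $(x,a)$, with total variation as the distance between random outputs.

A deterministic $R$ satisfies **CF under recomputation** if the law of $R(u+N_a,a)$ does not depend on $a$, for almost every $u$. Equivalently, $R(X,A)\perp A\mid U$. Generali Lince et al. (2026) derive this condition from CF with resampled noise when $U$ is recoverable. It is necessary for $R(U+N_a,a)=R(U+N_{a'},a')$ to hold almost surely, however the noises are coupled.

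### 2.2 Counterfactually fair representation

Let $H(x,a)$ be a sample from the posterior of $U$ given $X=x$ and $A=a$. The deterministic representation of [S] is the posterior expectation of $[\bar s(U),U]$, where $\bar s(U)$ is a symmetric function of the expected counterfactual features. We consider two instances:
$$r(x,a)=\mathbb E[U\mid X=x,A=a],\qquad r_2(x,a)=\mathbb E\big[(UU^{\mathrm T},U)\mid X=x,A=a\big].$$
The first is the one used in the GCM experiment of [S]. When the noises have means, the second is obtained, up to an invertible affine map, from the symmetric function $\frac1k\sum_{i=1}^k x_ix_i^{\mathrm T}$.

In [S], these representations are counterfactually fair by construction, because the posterior is held fixed in the counterfactual world. CF under recomputation instead evaluates the representation again on the counterfactual features.

### 2.3 Problem formulation

The sample $H(X,A)$ always satisfies SP, since its law in each group is the prior. In a shift model, $r$ and $r_2$ are functions of $x-f(a)$, so they satisfy SP and CF under recomputation. We ask:

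1. If $r$ satisfies SP, must the model be a shift model?
2. Outside shift models, how much does $r_2$ reveal about $A$?

## 3 Theoretical Result

### 3.1 When SP implies CF and IF

The variable $r(X,A)$ always has a density (Lemma 1). We denote it by $\mu$.

**Theorem 1.** Consider an additive causal model with $r(X,A)\perp A$. Suppose that one of the following holds:

1. $\mu\in L^2_{\mathrm{loc}}(\mathbb R^d)$;
2. every $\nu_a$ is log-concave;
3. $d=1$ and at least one $\nu_a$ has bounded support.

Then the model is a shift model, and $r$ satisfies IF and CF under recomputation. In cases 1 and 2,
$$\|r(x,a)-r(x',a')\|_2\le\|x-x'\|_2+\|f(a)-f(a')\|_2. \tag{1}$$

Case 2 is a direct application of Cordero-Erausquin & Klartag (2015). Case 1 places no assumption on the noise itself. For example, if one group has Gaussian noise, then parity makes $\mu$ Gaussian, so the whole model must be a GCM.

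**Example 1.** Let $\nu_0$ be Gaussian, and let $\nu_1$ be the equal mixture of its translates by $\pm R$. As $R\to\infty$, the two laws of $r$ approach each other weakly. By Theorem 1, they are different for every $R>0$.

### 3.2 SP without CF below the threshold

The feature densities are real analytic, so any change to the noise changes them everywhere. The small error in Example 1 cannot be repaired locally. Nevertheless, rigidity fails as soon as the exponent drops below two.

**Theorem 2.** For every $d\ge1$, $v>0$ and $\varepsilon>0$, there is an additive causal model with $A\in\{0,1\}$ such that:

1. $\nu_0$ and $\nu_1$ have positive even densities, and both are within $\varepsilon$ of $\mathrm{Gaussian}(0,vI_d)$ in total variation;
2. $r(X,A)\perp A$, and $\mu\in L^p(\mathbb R^d)$ for every $1\le p<2$;
3. $r$ and $H$ satisfy IF;
4. for almost every $u$,
$$\mathbb E[r(X,A)\mid U=u,A=0]\ne\mathbb E[r(X,A)\mid U=u,A=1].$$

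In particular, CF under recomputation fails, and the model is not a shift model.

The construction is one-dimensional. A local extremum of $r$ gives its density an inverse square-root singularity, which is locally in $L^p$ exactly for $p<2$. We cancel most of the discrepancy between the groups by adding small, distant components to both noise laws. These components bring new singularities, which are cancelled in turn. Lemma 7 bounds the mass of each correction, and this bound makes the process converge.

### 3.3 A zero–one law for second moments

**Theorem 3.** In any additive causal model, each pair of groups $a,a'$ satisfies exactly one of the following:

1. $\nu_a$ and $\nu_{a'}$ are translates, and $r_2$ has the same law in the two groups;
2. $\nu_a$ and $\nu_{a'}$ are not translates, and the two laws of $r_2$ are mutually singular.

In the models of Theorem 2, a posterior sample and the posterior mean are each independent of $A$. Yet the posterior mean and covariance together determine $A$ almost surely.

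## 4 Conclusion

Parity of the posterior mean forces the translation structure of the GCM whenever the representation has a locally square-integrable density. For every smaller exponent, parity can hold without that structure and without CF under recomputation. Adding second moments removes all exceptions, but the resulting representation discloses a binary attribute completely whenever the structure is absent.

**Limitation and Social Impact**

The results assume a Gaussian prior, an invertible loading matrix and a correctly specified model. They concern exact parity, so a finite-sample audit does not by itself certify their conclusions. The noise laws in Theorem 2 have infinite first moment, and we do not know whether light-tailed examples exist. We also do not quantify the gap in item 4. Theorem 3 suggests caution in releasing posterior uncertainties alongside fair scores.

## A Proofs

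Let $\gamma$ be the standard Gaussian density. The density of $X$ in group $a$ is $\rho_a=\gamma*\nu_a=e^{-V_a}$. The lemmas used here are stated and proved in Appendix B.

### A.1 Theorem 1

We use the following result of Cordero-Erausquin & Klartag (2015, Proposition 1 and Theorem 2).

> Let $V,W:\mathbb R^d\to\mathbb R$ be convex, with $e^{-V}$ and $e^{-W}$ probability densities. If the image of $e^{-V}dx$ under $\nabla V$ equals the image of $e^{-W}dx$ under $\nabla W$, then $W$ is a translate of $V$.

*Proof.* **Case 1.** Fix a group and drop its index. We show that $V$ is convex. The smallest eigenvalue $\lambda(x)$ of $\nabla^2V(x)$ is locally Lipschitz, and it is positive somewhere by Lemma 1.

Suppose it is also negative somewhere. Then there is a compact cylinder $T$ with $\lambda>0$ on one end and $\lambda<0$ on the other. On each segment of $T$ parallel to the axis, $\lambda$ is Lipschitz and has a zero. Hence $\int_T|\lambda|^{-1}=\infty$.

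By Lemma 1 and the area formula, for almost every $y$,
$$\mu(y)=\sum_{x:\,\nabla V(x)=y}\frac{\rho(x)}{|\det\nabla^2V(x)|}.$$
The square of this sum is at least the sum of the squares. Since $|\det\nabla^2V|\le C|\lambda|$ on $T$, the area formula gives
$$\int_{\nabla V(T)}\mu^2\ \ge\ \int_T\frac{\rho^2}{|\det\nabla^2V|}=\infty.$$
This contradicts local square integrability. So every $V_a$ is convex.

By the quoted result and Lemma 1(c), the model is a shift model. Thus $r(x,a)=\nabla V(x-f(a))$ for one convex $V$. Lemma 1(a) gives $0\preceq\nabla^2V\preceq I$, which proves (1).

**Case 2.** Convolution preserves log-concavity. So every $V_a$ is convex, and we conclude as above.

**Case 3.** In the group with bounded noise, $r(x)=x-\mathbb E[N\mid X=x]$ and $r'(x)=1-\mathrm{Var}(N\mid X=x)$. As $x\to+\infty$, the posterior of $N$ concentrates at the top of its support, so $r'\to1$. Therefore $\mu$ is positive and continuous on some half-line $(y_0,\infty)$ with $y_0>0$.

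Now take any group. A zero of $r'$ in the open set $O=\{r>y_0\}$ would make $\int\rho^2/|r'|$ diverge near it. This is excluded as in Case 1. By Rolle's theorem, no component of $O$ is bounded. No component is unbounded to the left, since $\rho'=-r\rho<0$ on $O$ and $\rho$ is integrable.

Hence $O$ is a right half-line, which $r$ maps increasingly onto $(y_0,\infty)$. On $O$ we have $\rho(x)=\int_x^\infty r\rho=\int_{r(x)}^\infty z\mu(z)\,dz$ and $\mu(r)r'=\rho$. So the inverse $\xi$ of $r|_O$ satisfies
$$\xi'(y)=\mu(y)\Big/\int_y^\infty z\mu(z)\,dz.$$
The inverses for different groups thus differ by constants, and Lemma 1(c) shows that the model is a shift model. IF follows because $r'$ is bounded.

In all three cases, CF under recomputation follows from the shift structure. $\square$

### A.2 Theorem 2

*Proof.* We take $d=1$ until the last step.

**Notation.** Fix $L>0$, to be chosen in Step 2. Let $\mathcal G$ be the cone of functions $\rho=\gamma*\nu_\rho$, where $\nu_\rho$ is positive, even and integrable, and $\log\nu_\rho$ is $L$-Lipschitz. We do not normalize the mass. Put $r_\rho=-\rho'/\rho$. Since $e^{-L|u|}\le\nu_\rho(x-u)/\nu_\rho(x)\le e^{L|u|}$, we have
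$$|r_\rho|\le L,\qquad|\rho^{(k)}|\le C_k\rho, \tag{2}$$
with $C_k$ depending only on $k$ and $L$.

Let $\mu_\rho$ be the density of the image of $\rho\,dx$ under $r_\rho$. It is even. The *profile* $m_\rho$ is the density of the image under $t=\log(L/|r_\rho|)$:
$$m_\rho(t)=2Le^{-t}\mu_\rho(Le^{-t}),\qquad t\ge0. \tag{3}$$
Functions of $t$ are extended by zero to $t<0$.

For $h\ge0$, let $T_hg=g(\cdot-h)$ and $D_h\rho(x)=e^{-h}\rho(e^{-h}x)$. The dilation $D_h$ preserves $\mathcal G$, because the extra Gaussian variance can be absorbed into the noise. Also $m_{D_h\rho}=T_hm_\rho$.

Let $E_0=L^1([0,\infty),e^{t/2}dt)$, with norm $\|\cdot\|_0$. For $0<\theta\le1$, define
$$G_\theta(t)=\frac{t^{\theta-1}e^{-t}}{\Gamma(\theta)},\qquad E_\theta=G_\theta*E_0,\qquad\|G_\theta*g\|_\theta=\|g\|_0.$$
The Laplace transform of $G_\theta$ is $(1+z)^{-\theta}$, and $\|G_\theta\|_0=2^\theta$. So the $E_\theta$ are Banach spaces, and $\|\cdot\|_\theta\le2\|\cdot\|_{\theta'}$ for $\theta\le\theta'$. The translations $T_h$ are strongly continuous on each $E_\theta$ and have norm $e^{h/2}$. Ordinary Lebesgue norms are written $\|\cdot\|_{L^p}$.

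Let $\mathcal F$ be the set of $\rho\in\mathcal G$ such that:

- (F1) for some $c>0$, $\rho^{(k)}(x)\sim c\,\frac{d^k}{dx^k}x^{-2}$ as $|x|\to\infty$, for $0\le k\le3$;
- (F2) $r_\rho\,r_\rho''\ne0$ at every zero of $r_\rho'$.

This class is preserved by positive multiples and by $D_h$. For $\theta<1/2$, its profiles lie in $E_\theta$ (Lemma 4). Let $\mathcal K_\theta$ be the closed convex cone they generate in $E_\theta$.

Finally, put
$$J(\rho)=\int(r_\rho')^2\rho,\qquad Q(\rho)=\int r_\rho^4\,\rho.$$
Both integrands are smooth functions of $(\rho,\rho',\rho'')$, homogeneous of degree one. They are therefore Lipschitz on the convex cone given by (2), and
$$|J(\rho)-J(\tilde\rho)|+|Q(\rho)-Q(\tilde\rho)|\le C\|\nu_\rho-\nu_{\tilde\rho}\|_{L^1}. \tag{4}$$

**Step 1: Approximate parity can be made exact.** Let $\rho_0^0,\rho_1^0\in\mathcal F$ and $\eta>0$ satisfy $\|m_{\rho_0^0}-m_{\rho_1^0}\|_{1/4}\le\eta$. We construct $\rho_0,\rho_1\in\mathcal G$ with
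$$\nu_{\rho_i}\ge\nu_{\rho_i^0},\qquad\|\nu_{\rho_i}-\nu_{\rho_i^0}\|_{L^1}\le C\eta,\qquad\mu_{\rho_0}=\mu_{\rho_1}\in\bigcap_{1\le p<2}L^p, \tag{5}$$
where $C$ depends only on $L$.

Take $\theta_0=1/4$ and $\theta_n\uparrow1/2$. Let $B_\theta$ be the constant of Lemma 7. Set $\eta_0=\eta$, and choose $\eta_n>0$ with $\sum_{n\ge1}(1+B_{\theta_n})\eta_n\le\eta$.

Suppose $\rho_0^n,\rho_1^n\in\mathcal F$ are given, and $g=m_{\rho_0^n}-m_{\rho_1^n}$ satisfies $\|g\|_{\theta_n}\le\eta_n$. Since $g\in E_{\theta_{n+1}}$, there is a smooth probability density $\psi$, compactly supported in $(0,1)$, with
$$\|g-\psi*g\|_{\theta_{n+1}}<\eta_{n+1}/3.$$
Lemma 7 gives $\psi*g=g_+-g_-$, where $g_\pm\in\mathcal K_{\theta_{n+1}}$ and $\|g_\pm\|_{\theta_n}\le B_{\theta_n}\eta_n$.

By Lemma 4, we can increase the two noise densities so as to add $g_-$ to the profile of group 0 and $g_+$ to that of group 1. We make each error smaller than $\eta_{n+1}/3$ in $E_{\theta_{n+1}}$. The resulting $\rho_i^{n+1}\in\mathcal F$ satisfy
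$$\|m_{\rho_0^{n+1}}-m_{\rho_1^{n+1}}\|_{\theta_{n+1}}\le\eta_{n+1},\qquad\|m_{\rho_i^{n+1}}-m_{\rho_i^n}\|_{\theta_n}\le B_{\theta_n}\eta_n+\eta_{n+1}. \tag{6}$$

The second bounds in (6) sum to at most $(B_{1/4}+1)\eta$. Since $\int m_\rho=\int\nu_\rho$, the increasing sequence $\nu_{\rho_i^n}$ gains total mass at most $2(B_{1/4}+1)\eta$. Its limit is positive, even and integrable, with $L$-Lipschitz logarithm. It defines $\rho_i\in\mathcal G$.

We have $\rho_i^n\to\rho_i$ in $L^1$ and $r_{\rho_i^n}\to r_{\rho_i}$ pointwise. So $\mu_{\rho_i^n}\to\mu_{\rho_i}$ weakly. By (6), the two sequences of profiles have a common limit in every $E_\theta$ with $\theta<1/2$. Lemma 2(b) now gives (5).

**Step 2: Choice of the starting pair.** Let $\ell_b(x)=\frac b2e^{-b|x|}$, and let $\gamma_v$ be the centered Gaussian density of variance $v$. Choose $L$ so that $\|\gamma_v*\ell_L-\gamma_v\|_{L^1}<\varepsilon$. The density $\gamma*\gamma_v*\ell_L\in\mathcal G$ is a dilate of some $\gamma*\ell_b$. By Lemmas 6(a) and 5, there is $\bar\rho\in\mathcal F$ with $\|\nu_{\bar\rho}-\gamma_v\|_{L^1}<2\varepsilon$.

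By Lemmas 6(b) and 5 and by (4), there are $\sigma^0,\sigma^1\in\mathcal F$ whose ratios $\kappa_i=J(\sigma^i)/Q(\sigma^i)$ differ. The ratio $J/Q$ is unchanged by positive multiples and by dilations. Scale $\sigma^0$ so that $F=m_{\sigma^0}*m_{\sigma^1}$ has integral $\varepsilon$.

Convolution is commutative, so for both $i=0$ and $i=1$,
$$F=\int_0^\infty m_{\sigma^{1-i}}(h)\,m_{D_h\sigma^i}\,dh,$$
as a Bochner integral in $E_{1/4}$. Thus $F$ is a limit of finite sums of profiles of positive multiples of dilates of $\sigma^i$.

The functional $q(g)=L^4\int e^{-4t}g(t)\,dt$ is continuous on $E_{1/4}$, and $Q(\rho)=q(m_\rho)$. So the corresponding sums of values of $J$ tend to $\kappa_iq(F)$, and $q(F)>0$. For every $\eta>0$, Lemma 4 now gives $\rho_i^0\in\mathcal F$ with $\nu_{\rho_i^0}\ge\nu_{\bar\rho}$ and
$$\|m_{\rho_i^0}-m_{\bar\rho}-F\|_{1/4}<\eta/2,\qquad|J(\rho_i^0)-J(\bar\rho)-\kappa_iq(F)|<\eta.$$

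Apply Step 1. For small $\eta$, (4) and (5) give $J(\rho_0)\ne J(\rho_1)$. The two noise densities have equal mass, since $\mu_{\rho_0}=\mu_{\rho_1}$. Each dominates $\nu_{\bar\rho}$ and exceeds it in mass by at most $2\varepsilon$. We divide both by their common mass. After replacing $\varepsilon$ by a small multiple of itself, items 1 and 2 hold.

**Step 3: Failure of CF.** Let $X=U+N$ have density $\rho\in\mathcal G$, and write $r=r_\rho$. Gaussian integration by parts and the identity $\rho'=-r\rho$ give
$$\mathbb E[r(X)(U^3-3U)]=\int r'''\rho=\int r''r\rho=-J(\rho)+\int r^2r'\rho=\tfrac13Q(\rho)-J(\rho).$$
Our groups have equal $Q$, by parity, and different $J$. So the two functions $u\mapsto\mathbb E\,r_{\rho_i}(u+N_i)$ are different.

These functions are real analytic. Indeed, the estimate leading to (2) also gives $|\rho(x+iy)-\rho(x)|\le\rho(x)/2$ and $|\rho'(x+iy)|\le C\rho(x)$ for small $|y|$, uniformly in $x$. So $r_\rho$ is bounded and holomorphic in a strip. The two functions therefore differ almost everywhere, which is item 4.

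**Step 4: IF and higher dimensions.** By (2), $r_{\rho_i}$ and $r_{\rho_i}'$ are bounded. So $r$ is Lipschitz on $\mathbb R\times\{0,1\}$.

The posterior density is proportional to $\gamma(u)\nu_a(x-u)$. The ratio of the posteriors at $x$ and $x'$ lies between $e^{-2L|x-x'|}$ and $e^{2L|x-x'|}$. Their total variation distance is thus at most $2L|x-x'|$. Across groups, the distance is at most $1=|a-a'|$. This is item 3.

For $d>1$, append independent coordinates with noise $\mathrm{Gaussian}(0,v)$ in both groups. The posterior factorizes, and all four items persist. $\square$

### A.3 Theorem 3

*Proof.* Translates clearly give equal laws. We show that laws which are not mutually singular come from translates. By Lemma 1(a), we may replace $r_2$ by $\Phi_a=(\nabla V_a,\nabla^2V_a)$.

The open set $\Omega_a=\{\det\nabla^2V_a\ne0\}$ has full measure. Cover it by countably many balls on which $\nabla V_a$ has an analytic inverse, and do the same for $a'$.

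The law in group $a'$ is carried by the $\sigma$-compact set $\Phi_{a'}(\Omega_{a'})$. If the laws are not singular, this set also has positive probability in group $a$. Then some pair of local inverses $\xi_a,\xi_{a'}$ have the same Jacobian matrix on a set of positive Lebesgue measure.

By analyticity, the Jacobians agree on a connected open set, and there $\xi_{a'}=\xi_a+b$ for a constant $b$. Hence $\nabla V_{a'}(x+b)=\nabla V_a(x)$ on an open set. Lemma 1(c) applies. $\square$

## B Lemmas for Proof

**Lemma 1.** In an additive causal model, each $V_a$ is real analytic, and:

(a) $r(x,a)=\nabla V_a(x)$ and $\mathrm{Cov}(U\mid X=x,A=a)=I-\nabla^2V_a(x)$.

(b) $\nabla^2V_a$ is positive definite somewhere and invertible almost everywhere. In particular, $r$ has a density.

(c) If $\nabla V_{a'}(x+b)=\nabla V_a(x)$ on a nonempty open set, then $\nu_{a'}$ is a translate of $\nu_a$.

*Proof.* The function $\rho_a$ is positive, extends to an entire function, and tends to zero at infinity in $\mathbb R^d$. Part (a) follows by differentiating the convolution twice. These are the identities of Tweedie and of Hatsell and Nolte; see Dytso et al. (2021).

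For (b), choose a ball about the origin on whose boundary $V_a>V_a(0)+1$. For all small $y$, the function $V_a(x)-y\cdot x$ has an interior minimum in this ball. By Sard's theorem, some such $y$ is a regular value of $\nabla V_a$. The Hessian at that minimum is positive definite. Its determinant is analytic, so it is nonzero almost everywhere.

For (c), analyticity and normalization give $\rho_{a'}(\cdot+b)=\rho_a$. Take Fourier transforms and cancel the Gaussian factor. $\square$

The remaining lemmas use the notation of Section A.2. Write $M(r,w)$ for the density of the image of $w\,dx$ under $t=\log(L/|r|)$, so that $m_\rho=M(r_\rho,\rho)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 2.** (a) For $g\in E_1$ and $0<\theta<1$, we have $\|g\|_\theta\le C_\theta\|g\|_0^{1-\theta}\|g\|_1^\theta$.

(b) Let $\mu$ be even, supported in $[-L,L]$, and related to $m$ by (3). If $1\le p<2$ and $\theta>1-1/p$, then $\|\mu\|_{L^p}\le C\|m\|_\theta$.

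(c) Let $r,w$ be smooth, with $w$ integrable, and suppose $|r|\le L$ and $r'\ne0$ on the support of $w$. Suppose also that this support is compact or that $r\to0$ at infinity. Then
$$\|M(r,w)\|_0\le\sqrt L\int|r|^{-1/2}|w|,\qquad\|M(r,w)\|_1\le\sqrt L\int|r|^{1/2}\,|(w/r')'|.$$

*Proof.* (a) Write $g=G_1*g_1$. Then $g-e^{-h}T_hg=\int_0^he^{-s}T_sg_1\,ds$, and its $E_0$ norm is at most $\min(2\|g\|_0,h\|g\|_1)$. Marchaud's integral
$$\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty(g-e^{-h}T_hg)\,h^{-1-\theta}dh$$
therefore converges in $E_0$ and obeys the stated bound. Its Laplace transform is $(1+z)^\theta\hat g(z)$, so its convolution with $G_\theta$ is $g$.

(b) A change of variables and Young's inequality give
$$\|\mu\|_{L^p}=C\|e^{(1-1/p)t}m\|_{L^p}\le C\|e^{t/2}G_\theta\|_{L^p}\|m\|_\theta.$$
The middle factor is finite because $p(1-\theta)<1$.

(c) The first bound follows from $e^{t/2}=\sqrt{L/|r|}$. For $\varphi\in C_c^\infty(\mathbb R)$, we have $\frac{d}{dx}[r\varphi(t)]=r'\,(\varphi-\varphi')(t)$. Hence
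$$\int(\varphi-\varphi')(t)\,w\,dx=-\int\varphi(t)\,r\,(w/r')'\,dx.$$
So $g=M(r,w)$ satisfies $g+g'=M(r,-r(w/r')')$ as distributions on $\mathbb R$. Since $g$ vanishes for $t<0$, we have $g=G_1*(g+g')$. Now apply the first bound. $\square$

**Lemma 3.** Let $r_n\to r$ and $w_n\to w$ in $C^\infty(I)$, where $I$ is a compact interval. Suppose $|r_n|\le L$, the $w_n$ are supported in a fixed compact subset of the interior of $I$, and $rr''\ne0$ at every zero of $r'$ in $I$. Then, for $0<\theta<1/2$, $M(r,w)\in E_\theta$ and $M(r_n,w_n)\to M(r,w)$ in $E_\theta$.

*Proof.* For small $\eta$ and large $n$, the set $\{|r_n'|\le2\eta\}$ has measure at most $C\eta$, and $|r_n|\ge c>0$ on it. The constants do not depend on $n$ or $\eta$.

The weight $w_n[\chi(r_n'/\eta)-\chi(2r_n'/\eta)]$ is supported where $\eta/2\le|r_n'|\le2\eta$. Its quotient by $r_n'$ has derivative $O(\eta^{-2})$. By Lemma 2(c), its image has norm $O(\eta)$ in $E_0$ and $O(\eta^{-1})$ in $E_1$. By Lemma 2(a), the norm in $E_\theta$ is $O(\eta^{1-2\theta})$. Summing over $\eta,\eta/2,\eta/4,\dots$ gives
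$$\|M(r_n,w_n\chi(r_n'/\eta))\|_\theta\le C\eta^{1-2\theta}.$$
The same bound holds for $(r,w)$.

For fixed $\eta$, the remaining weight $w_n(1-\chi(r_n'/\eta))$ is supported on finitely many intervals on which $r_n'$ stays away from zero. By the inverse function theorem, the densities of its images under $r_n$ converge in $C^1(\mathbb R)$. They are supported in $[-L,L]$. Lemma 2(c), applied to the identity map and the differences of these densities, gives convergence of this part in $E_1$. Let $n\to\infty$ and then $\eta\to0$. $\square$

**Lemma 4.** Let $0<\theta<1/2$. Every $\rho\in\mathcal F$ has $m_\rho\in E_\theta$. Given $\rho,\sigma_1,\dots,\sigma_k\in\mathcal F$ and $\eta>0$, there is $\tilde\rho\in\mathcal F$ with $\nu_{\tilde\rho}\ge\nu_\rho$ and
$$\Big\|m_{\tilde\rho}-m_\rho-\sum_jm_{\sigma_j}\Big\|_\theta<\eta,\qquad\Big|J(\tilde\rho)-J(\rho)-\sum_jJ(\sigma_j)\Big|<\eta.$$

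*Proof.* By induction, it suffices to add one $\sigma$. Put
$$\rho_R=\rho+\tfrac12\sigma(\cdot-R)+\tfrac12\sigma(\cdot+R).$$
This function is in $\mathcal G$ and satisfies (F1), and $\nu_{\rho_R}\ge\nu_\rho$. Call its summands $\phi_i$ and their centers $c_i$. Let $\Delta(x)=\min_i|x-c_i|$ and $r_R=r_{\rho_R}$.

*Away from the centers.* By (F1), there is $K_0$ such that, on $\{\Delta\ge K_0\}$ and uniformly in $R$,
$$\rho_R\asymp\Delta^{-2},\qquad|r_R|\le C\Delta^{-1},\qquad|r_R''|\le C\Delta^{-3},\qquad(\log\phi_i)''\ge|x-c_i|^{-2}.$$
Let $p_i=\phi_i/\rho_R$. The nearest center has $p_i\ge c>0$, so
$$-r_R'=\sum_ip_i(\log\phi_i)''+\mathrm{Var}_p\big((\log\phi_i)'\big)\ge c\,\Delta^{-2}. \tag{7}$$

For $K\ge K_0$ and $R>6K$, put $w=\rho_R\big(1-\sum_i\chi((x-c_i)/K)\big)$. Then $|w'|\le C\Delta^{-3}$, and so $|(w/r_R')'|\le C\Delta^{-1}$. Lemma 2(c) gives
$$\|M(r_R,w)\|_1\le C\int_{\Delta\ge K}\Delta^{-3/2}\le CK^{-1/2}.$$
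The same estimate, with one center, holds for $\rho$ and for $\sigma$. Together with Lemma 3, it shows that their profiles lie in $E_\theta$.

*Near the centers.* Fix $K$ and let $R\to\infty$. On $[-3K,3K]$, the function $\rho_R(c_i+\cdot)$ converges smoothly to $\rho$ or to $\sigma/2$. With (7), this gives (F2) for large $R$. Lemma 3 applies to the three cut-off pieces, so
$$\limsup_{R\to\infty}\|m_{\rho_R}-m_\rho-m_\sigma\|_\theta\le CK^{-1/2}.$$
Now let $K\to\infty$. The same splitting proves the claim for $J$, because $r_R'$ is uniformly bounded and $\int w\le C/K$. $\square$

**Lemma 5.** Let $\sigma\in\mathcal G$ have $r_\sigma'>0$ everywhere. There are $\sigma_n\in\mathcal F$ with $\nu_{\sigma_n}\to\nu_\sigma$ in $L^1$. Moreover, $m_\sigma\in E_0$, and $g*m_\sigma\in\mathcal K_\theta$ for every nonnegative $g\in E_1$ and every $0<\theta<1/2$.

*Proof.* Let $\omega=\gamma*(1+L^2x^2)^{-1}\in\mathcal G$. It satisfies (F1) by dominated convergence. The formula
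$$\omega'(x)=\int_0^\infty\nu_\omega'(u)\,[\gamma(x-u)-\gamma(x+u)]\,du$$
shows that $r_\omega>0$ on $(0,\infty)$ and $r_\omega'(0)>0$. Since $\sigma$ and its derivatives decay exponentially, $\rho=\sigma+s\omega$ satisfies (F1) for every $s>0$. Also, $r_\rho$ vanishes only at $0$.

To obtain (F2), consider
$$W(x,s)=\rho\rho''-(\rho')^2=-\rho^2r_\rho'.$$
This is quadratic in $s$. Its constant term is negative everywhere, and its leading coefficient is positive outside some interval $[-K,K]$. For small $s$, $W$ has no zero in $[-K,K]$. For $|x|>K$, it has exactly one positive root $s(x)$, which is simple and smooth in $x$.

If $s$ is a small regular value of $s(\cdot)$, then $\partial_xW\ne0$ at every zero of $W(\cdot,s)$, and (F2) holds. By Sard's theorem, we can choose such values $s_n\to0$. Put $\sigma_n=\sigma+s_n\omega$.

The functions $r_\sigma$ and $r_\omega$ have the same sign. Convexity of $y^{-1/2}$ therefore gives, for $s_n\le1$,
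$$|r_{\sigma_n}|^{-1/2}\sigma_n\le|r_\sigma|^{-1/2}\sigma+|r_\omega|^{-1/2}\omega.$$
The right side is integrable, and in particular $m_\sigma\in E_0$. By dominated convergence in $E_\theta$,
$$g*m_{\sigma_n}=\int\big(T_{\log(L/|r_{\sigma_n}(x)|)}\,g\big)\,\sigma_n(x)\,dx\ \longrightarrow\ g*m_\sigma.$$
Finally, $g*m_{\sigma_n}=\int g(h)\,m_{D_h\sigma_n}\,dh$ belongs to the closed convex cone $\mathcal K_\theta$. $\square$

**Lemma 6.** Let $\lambda_b=\gamma*\ell_b$, where $\ell_b(x)=\frac b2e^{-b|x|}$.

(a) For all $b>0$, $r_{\lambda_b}'>0$ everywhere. For each $z$ with $\operatorname{Re}z\ge-1/2$, the Laplace transform $\hat m_{\lambda_b}(z)$ is nonzero for all small $b$.

(b) $J(\lambda_b)/Q(\lambda_b)\to\infty$ as $b\to0$.

(c) For $0<\theta<1/2$, there is $\sigma_*\in\mathcal G$ with $r_{\sigma_*}'>0$ everywhere and $m_{\sigma_*}=cG_\theta+G_\theta*k$, where $c>0$ and $k\in E_0$.

*Proof.* (a) Let $\Lambda(y)=\log\int_0^\infty e^{yu-u^2/2}du$. It is convex, with $\Lambda'>0$. With $N\sim\ell_b$,
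$$r_{\lambda_b}(x)=b\,\mathbb E[\operatorname{sgn}N\mid U+N=x]=b\tanh\frac{\Lambda(x-b)-\Lambda(-x-b)}2.$$
This has positive derivative. For $b\le1$, it also gives $\tanh(c|x|)\le|r_{\lambda_b}|/b\le1$, with $c=\Lambda'(-1)/2$. Since $\lambda_b\le b/2$,
$$\Big|\int|r_{\lambda_b}/b|^z\lambda_b-1\Big|\le\frac b2\int\sup_{\tanh(c|x|)\le y\le1}|y^z-1|\,dx=O_z(b).$$
Hence $\hat m_{\lambda_b}(z)=(b/L)^z(1+O_z(b))$.

(b) From $\lambda_b''=b^2(\lambda_b-\gamma)$ we get
$$r_{\lambda_b}'=r_{\lambda_b}^2-b^2+b^2\gamma/\lambda_b\ge2b\gamma-b^2.$$
Also $\lambda_b\ge cb$ on $[-1,1]$ for $b\le 1$. So $J(\lambda_b)\ge c'b^3$ for small $b$, while $Q(\lambda_b)\le b^4$.

(c) Put $\beta=L/\theta$ and $\sigma_*=\lambda_L*\ell_{L+\beta}\in\mathcal G$. Let $Y$ have density proportional to $\lambda_L(y)\ell_{L+\beta}(x-y)$. Then $r_{\sigma_*}(x)=\mathbb E\,r_{\lambda_L}(Y)$, and by (a),
$$r_{\sigma_*}'(x)=(L+\beta)\,\mathrm{Cov}\big(r_{\lambda_L}(Y),\operatorname{sgn}(Y-x)\big)>0.$$

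The noise density $\ell_L*\ell_{L+\beta}$ is proportional to $(L+\beta)e^{-L|x|}-Le^{-(L+\beta)|x|}$. So, as $x\to+\infty$,
$$\sigma_*(x)=c_1e^{-Lx}-c_2e^{-(L+\beta)x}+O(e^{-x^2/4}),\qquad c_1,c_2>0,$$
and the same bound holds for each derivative of the error.

In the variable $w=e^{-\beta x}$, this says that $\sigma_*=w^\theta S(w)$, where $S$ is smooth on $[0,1]$ and $S(0)>0>S'(0)$. Therefore
$$t=\log(L/r_{\sigma_*})=-\log\Big(1+\frac{wS'(w)}{\theta S(w)}\Big)$$
is a smooth diffeomorphism from $[0,1)$ onto $[0,\infty)$. The profile is the image of $2\beta^{-1}w^{\theta-1}S(w)\,dw$. Hence $m_{\sigma_*}(t)=t^{\theta-1}P(t)$, with $P$ smooth on $[0,\infty)$ and $P(0)>0$.

The density $\mu_{\sigma_*}$ is smooth near $0$. By (3), the profile and its derivative are $O(e^{-t})$ at infinity. With $c=\Gamma(\theta)P(0)$, the function $g=m_{\sigma_*}-cG_\theta$ is $t^\theta$ times a smooth function on $[0,\infty)$. It is absolutely continuous on $\mathbb R$, and $g+g'\in E_0$. So $g\in E_1\subset E_\theta$. $\square$

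**Lemma 7.** For $0<\theta<1/2$, there is a constant $B_\theta$, depending only on $\theta$ and $L$, with the following property. Let $g\in E_\theta$ be real, and let $\psi$ be a smooth probability density compactly supported in $(0,1)$. Then $\psi*g=g_+-g_-$, where
$$\|g_\pm\|_\theta\le B_\theta\|g\|_\theta,\qquad g_\pm\in\mathcal K_{\theta'}\ \text{ for every }0<\theta'<1/2.$$

*Proof.* Consider the complex convolution algebra $\mathbb C\delta_0\oplus E_0$. Multiplication by $e^{t/2}$ identifies it with $\mathbb C\delta_0\oplus L^1(0,\infty)$. By the classical description of that algebra (Gelfand et al., 1964), its maximal ideals are the kernels of the maps
$$c\delta_0+k\mapsto c\qquad\text{and}\qquad c\delta_0+k\mapsto c+\hat k(z),\quad\operatorname{Re}z\ge-\tfrac12.$$

The element $k_0=c\delta_0+k$ from Lemma 6(c) is outside the first kernel. By Lemma 6(a), each other kernel misses some $m_{\lambda_b}$ with $b\le L$. So these elements generate the unit ideal. There are thus finitely many $k_j=m_{\lambda_{b_j}}$ and algebra elements $v_j$ with
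$$\delta_0=\sum_{j=0}^nk_j*v_j.$$
Taking real parts, we may assume that the $v_j$ are real.

Write $g=G_\theta*h$, and split $v_j*h=h_j^+-h_j^-$ into its positive and negative parts. Define
$$g_\pm=\sum_{j=0}^nG_\theta*k_j*\psi*h_j^\pm.$$
Then $g_+-g_-=\psi*g$. The norm bound holds with $B_\theta=e^{1/2}\sum_j\|k_j\|\,\|v_j\|$.

The term with $j=0$ is $m_{\sigma_*}*(\psi*h_0^\pm)$. Each other term is $m_{\lambda_{b_j}}*(G_\theta*\psi*h_j^\pm)$. The factors in parentheses are nonnegative elements of $E_1$. By Lemma 5, every term lies in every $\mathcal K_{\theta'}$. $\square$

## C Related Work

Unequal signal precision has been studied as a source of discrimination since Phelps (1972). Kusner et al. (2017, Section S2) discuss parity when the exogenous variables can be recovered from the data. Anthis & Veitch (2023) relate CF to group criteria through the causal graph.

Earlier examples of SP without CF use the dependence between the factual and counterfactual worlds. Silva (2024) varies the correlation between potential outcomes, and Example 3 of [S] lets the attribute reverse the sign of the exogenous variable. In Theorem 2, the representation is the true posterior mean, and the violation holds for every coupling of the noises. Theorem 1 makes no claim about that coupling.

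The uniqueness theorem of Cordero-Erausquin & Klartag (2015) and its quantitative version (Bonnet & Rubinstein, 2026) concern log-concave densities. The one-dimensional inversion in Case 3 is a form of a formula in the former paper. For arbitrary densities, non-uniqueness is immediate: split a compactly supported density into two disjoint copies. Gaussian mixtures are positive and analytic, so that argument is unavailable. We know of no earlier counterexample in this class, nor of the threshold at $L^2$.

Guo et al. (2011) posed a different identifiability question, concerning the minimum mean-square error as a function of the noise level; see also *A counterexample to the MMSE conjecture* (arXiv:2612.27963). The tools in Appendix B are classical: Abel–Marchaud inversion and the Wiener–Gelfand theory of convolution algebras. The successive corrections in Step 1 follow the pattern of the proof of the open mapping theorem.
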